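# ACCELERATED WAVELET FRAME SHRINKAGE: LOCKED FRONTS, INSTABILITY, AND THE LIMITS OF THE PDE CORRESPONDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Jiang, and Shen proved that iterative tight frame shrinkage is a stable and convergent approximation of certain nonlinear diffusions. They also formally associated a damped nonlinear wave equation with its Nesterov-accelerated version. This paper shows that, for soft-thresholding, the second correspondence cannot be made into a theorem like the first. We study the accelerated denoising iteration with one decomposition level, thresholding of the two first-order bands, and any nonnegative fidelity weight. It is applied to explicit images that vary in one direction. In these images an edge closes and sends a front into a ramp whose wavelet coefficients are $m\ge28$ times the threshold. For the Haar frame, on a short time interval independent of the mesh size $h$, the limiting speed of the front is exactly $2/\rho(m)$, where $\rho$ is a devil's staircase. This has three consequences. (1) For every $m>28$, arbitrarily small uniform perturbations of the image change the output by a fixed amount as $h\to0$. Hence the algorithm does not converge to any solution operator that is continuous in the image. (2) For certain slopes, the iterates cannot converge in $L_2$ faster than $(\log(1/h))^{-3/2}$. (3) For a set of slopes of positive density, using piecewise linear framelets or rotating the image by $45^\circ$ changes the output by a nonvanishing amount, although the associated PDE is unchanged.

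## 1. Introduction

Wavelet shrinkage and nonlinear partial differential equations (PDEs) are two standard tools of image restoration, and they are closely related. Haar shrinkage was linked to total variation diffusion in [14], and one-dimensional frame shrinkage to high order diffusion in [13]. Dong, Jiang, and Shen [10] developed a general two-dimensional correspondence. For a diffusion with smooth, strictly increasing fluxes, they proved that tight frame shrinkage is stable uniformly in the mesh size. Under a regularity hypothesis on the PDE, they proved that every admissible frame converges to the same solution [10, Proposition 4.8, Theorem 4.11].

In practice, shrinkage is often accelerated by Nesterov's momentum [3]. It was observed in [10, section 3.3.2] that the accelerated algorithm formally corresponds to an equation of second order in time. For denoising by isotropic soft-thresholding, this equation is, in normalized units,

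$$u_{tt}+\frac3t u_t=\operatorname{div}\sigma(\nabla u)-\kappa(u-f),\qquad \sigma(\xi)=\frac{\xi}{\max\{1,|\xi|\}},\tag{1.1}$$

with $u(\cdot,0)=f$, $u_t(\cdot,0)=0$, and $\kappa\ge0$. In a fixed finite dimension, the analogous limit is a theorem of Su, Boyd, and Candès [15]. Damped wave equations have since been used in imaging and optimization [4, 7, 11].

Can the convergence theory of [10] be extended to (1.1)? Is accelerated soft-thresholding stable, and is its behavior on fine meshes independent of the frame? Without momentum the iteration is nonexpansive, so one might expect positive answers. We show that all three answers are negative. Our images consist of a valley separated by an edge from a ramp of slope $m$. The valley rises, and the edge closes at a time $t_0$. Up to that time, all the discretizations we consider converge to the same solution of (1.1). The failures begin immediately afterwards.

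First, we determine how the resulting front moves under Haar soft-thresholding (Theorem 3.7). For $m\ge28$, it advances one pixel every $\rho(m)$ iterations on average, where $\rho(m)$ is the rotation number of an explicit circle map. The function $\rho$ is continuous and unbounded. Yet it is rational and locally constant outside a set of Hausdorff dimension zero.

Second, we derive lower bounds. The algorithm is unstable in the sense of [10, Definition 4.7], even under uniformly small perturbations with uniformly bounded gradients (Theorem 4.1). Hence no well-posed notion of solution, for (1.1) or for any other equation, describes its limit on all of our images. At certain slopes, no algebraic rate of convergence is possible (Theorem 4.3).

Finally, we compare discretizations of (1.1) (Theorem 5.1). For about 44% of large slopes, we show that the output depends on the frame and on the orientation of the grid. For every $m\ge28$, it depends on the ratio of the time step to the mesh size.

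Several earlier works are related. Attia and Koren [1] proved that Nesterov's method can amplify perturbations exponentially, using an objective built for the given perturbation. Here the objective is a standard denoising model, and the perturbation is fixed before the mesh is refined. Hayes and LeFloch [12] found, by numerical experiments and equivalent equations, that difference schemes can select scheme-dependent nonclassical shocks. Blanc and Josien [5] showed, under an a priori bound, that certain particle chains cease to follow their wave equation at shocks. Resonances between a shock speed and the grid appear in [2]. The description of a lattice front by a rotation number appears in the work of Carretero-González, Arrowsmith, and Vivaldi [8] on coupled map lattices. The prevalence of rational rotation numbers for circle maps with a flat interval goes back to Boyd [6] and Veerman [16]. We also use the idea of invariant regions [9]. To our knowledge, neither an exact front law nor a counterexample to the continuum correspondence was known for accelerated shrinkage.

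Our results concern the soft-thresholding flux, which is constant for large slopes. They do not cover the strictly increasing fluxes of [10, Assumption 4.1]. We neither prove nor assume that the iterates converge behind the front. The results concern $O(1/h)$ iterations, so they do not conflict with convergence to a minimizer on a fixed grid.

Section 2 introduces the algorithms and the images. Section 3 establishes the front law. Section 4 treats stability and rates of convergence, and section 5 compares the discretizations.

## 2. Preliminaries and main ideas

### 2.1. Accelerated wavelet frame shrinkage

Let $h$ be a negative power of 2. Images are sampled at the pixel centers $((j_1-\frac12)h,(j_2-\frac12)h)$. Let $W$ be the one-level undecimated transform of one of the following tensor-product tight frames:

- the Haar frame, with masks $\frac12[1,1]$ and $\frac12[1,-1]$, for which we put $c_W=\frac12$;
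- the piecewise linear frame, with masks $\frac14[1,2,1]$, $\frac{\sqrt2}4[1,0,-1]$, and $\frac14[-1,2,-1]$, for which we put $c_W=\frac1{\sqrt2}$.

Then $W^\top W=I$. The pair $d=(d_1,d_2)$ of first-order coefficients approximates $c_Wh\nabla u$ up to sign. For a time step $0<\tau\le c_Wh$, let $\mathcal S$ act at each pixel by

$$d\mapsto d-\frac{\tau^2}{c_Wh}\,\sigma\Big(\frac d{c_Wh}\Big),$$

and leave the other bands unchanged. This is the shrinkage that [10, (3.57)] associates with (1.1). When $\tau=c_Wh$, it is isotropic soft-thresholding with threshold $c_Wh$.

The accelerated denoising algorithm [10, (3.52), (3.53)], started at $u^{-1}=u^0=f$, is

$$y^k=u^k+\gamma_k(u^k-u^{k-1}),\qquad u^{k+1}=(1-\mu)W^\top\mathcal S(Wy^k)+\mu f.\tag{2.1}$$

Here $\mu=\kappa\tau^2$, $\gamma_0=0$, and $\gamma_k=(a_{k-1}-1)/a_k\in[0,1)$ for $k\ge1$, where $a_0=1$ and $a_k=\frac12\big(1+\sqrt{1+4a_{k-1}^2}\big)$. By [10, Lemma 3.18],

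$$a_k=k/2+O(\log k),\qquad k(1-\gamma_k)\to3.\tag{2.2}$$

Given a profile $f:\mathbb R\to\mathbb R$, we consider four discretizations of (1.1). The last two columns are used in section 2.3.

| | Frame | $\tau$ | Image | $\delta$ | $\nu=\tau/\delta$ |
|---|---|---|---|---|---|
| (A1) | Haar | $h/2$ | $f(x_1)$ | $h$ | $1/2$ |
| (A2) | Piecewise linear | $h/\sqrt2$ | $f(x_1)$ | $2h$ | $1/\sqrt8$ |
| (A3) | Haar | $h/2$ | $f((x_1+x_2)/\sqrt2)$ | $\sqrt2h$ | $1/\sqrt8$ |
| (A4) | Haar | $\nu h$ | $f(x_1)$ | $h$ | fixed in $(0,1/8]$ |

In each case the iterates depend only on the argument $x$ of $f$. We write $u_h(x,t)$ for the nearest-sample interpolant of $u^{\lfloor t/\tau\rfloor}$, and put $f_h=u_h(\cdot,0)$.

### 2.2. Test images

Write $[a]=\min\{1,\max\{0,a\}\}$. Let $Q$ vanish on $(-\infty,0]$ and interpolate linearly the values

$$Q(n)=n(n+3)/2,\qquad n=0,1,2,\dots.$$

Its slope on $(n,n+1)$ is $n+2$. For $m>1$, define $s(m)$ by $Q(s(m))=2(m-1)$. Thus $s(28)=9$. Put $I_S=\{m:S\le s(m)\le S+1\}$.

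Let $b(t)=t^2/8+O(t^4)$ be the smooth solution of

$$b'(t)=t^{-3}\int_0^t r^3(1-\kappa b(r))\,dr,\qquad b(0)=0.\tag{2.3}$$

**Assumption 2.1.** Fix $\kappa\ge0$ and $S\ge9$. Choose $t_0>0$ such that $b'>0$ on $(0,2t_0]$. Choose a negative power $\ell$ of 2 such that

$$\ell\le t_0/12,\qquad V:=b'(t_0)/\ell\ge S+15.$$

Let $\varphi\in C^1[0,\infty)$ satisfy $\varphi(0)=0$ and $\varphi'(x)\in I_S$ for all $x$. The profile is

$$f(x)=\begin{cases}1-(x+2\ell),&x<-2\ell,\\[2pt] \dfrac{x(x+2\ell)}{2\ell}-\dfrac{b(t_0)}\ell,&-2\ell\le x\le0,\\[6pt] \varphi(x),&x>0.\end{cases}$$

We call $[-2\ell,0]$ the *valley* and $(0,\infty)$ the *ramp*. Every sufficiently small $t_0$ is admissible. The linear ramp $\varphi(x)=mx$ is admissible, with a suitable $S$, for every $m\ge28$. We work on the whole plane, and Remark 4.2 passes to the unit square. Throughout, $h$ is sufficiently small.

### 2.3. Reduction to a chain

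In all four cases, $d/(c_Wh)$ is a difference quotient over the distance $\delta$, multiplied by a fixed unit vector. The adjoint filters apply the adjoint difference, with the same factor $c_Wh/\delta$. Since $W^\top W=I$, the update (2.1) becomes

$$u_j^{k+1}=(1-\mu)\Big\{y_j^k+\frac{\tau^2}\delta\Big(\sigma\Big(\frac{y^k_{j+1}-y^k_j}\delta\Big)-\sigma\Big(\frac{y^k_j-y^k_{j-1}}\delta\Big)\Big)\Big\}+\mu f_j.$$

The *nodes* are $z_j=z_0+j\delta$, numbered so that $z_0\le0<z_1$. In (A2) and (A3) there are two independent interlaced chains, and our arguments apply to each. *Link* $j$ joins nodes $j$ and $j+1$. The valley nodes are $-N<j\le0$, where $N\delta=2\ell+O(h)$.

Put $m_j=(f_{j+1}-f_j)/\delta$, $u^k=f+2\nu\tau U^k$, and $y^k=f+2\nu\tau Y^k$. Define

$$q_j^k=\frac{1+m_j}2+\nu^2(Y_{j+1}^k-Y_j^k),\qquad p_j^k=[q_j^k],\qquad F_j^k=p_j^k-p_{j-1}^k.$$

The flux on link $j$ is $2p_j^k-1$, so

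$$U^{k+1}=(1-\mu)(Y^k+F^k),\qquad Y^k=U^k+\gamma_k(U^k-U^{k-1}).\tag{2.4}$$

Initially, $p_j=0$ for $j\le-N$ and $p_j=1$ for $j\ge0$. For $j\ge0$, let $k_j$ be the first step at which $p_j^k<1$, with $k_j=\infty$ if there is none. For finite $k_j$, put

$$T_j=k_j+p_j^{k_j}.$$

A node is *at rest* if $U_j=Y_j=0$. A ramp node stays at rest until the flux on an adjacent link changes, and that flux changes only when one of its nodes has moved. Hence the finite $k_j$ are strictly increasing, and node $j\ge1$ is at rest for $k\le k_{j-1}$.

### 2.4. Main ideas

When $p_{j-1}$ drops from 1 to 0, node $j$ accelerates until it overtakes node $j+1$. Then $p_j$ drops, and node $j$ coasts. Because time is discrete, the delay depends on the fractional part of $T_{j-1}$. This gives a circle map.

The difficulty is that the coasting nodes have different velocities and may collide. We must prevent these collisions, and the motion of the valley, from disturbing the front during $O(1/h)$ iterations. The key observation is that the linear part of (A1), with momentum 1 and no fidelity term, is exactly an upwind scheme in suitable variables. One side of the resulting maximum principle survives the thresholding (Lemma 3.5).

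## 3. Accelerated shrinkage and circle maps

### 3.1. The circle map

For $m\ge28$ and $T\in\mathbb R$, define

$$\Phi_m(T)=k_*+\sum_{k\ge k_*}\Big[\frac{m+1}2-\frac{Q(k-T)}4\Big],\tag{3.1}$$

where $k_*\le T$ is an arbitrary integer. This function is continuous and nondecreasing in both $m$ and $T$, and $\Phi_m(T+1)=\Phi_m(T)+1$. As for every continuous nondecreasing lift of a circle map, there is a rotation number $\rho(m)$ such that

$$|\Phi_m^n(T)-T-n\rho(m)|\le1\qquad\text{for all }n\ge1,\ T\in\mathbb R.\tag{3.2}$$

It follows that $\rho$ is continuous and nondecreasing.

The first term of (3.1) that is less than 1 has the index $k$ with $s(m)<k-T\le s(m)+1$. Since $Q'\ge11$ on $(9,\infty)$, all later terms vanish. For this $k$,

$$\Phi_m(T)=k+\Big[1-\frac{Q(k-T)-Q(s(m))}4\Big].\tag{3.3}$$

The bracket is at most $1-(k-T-s(m))$. Together with continuity and periodicity, this gives

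$$s(m)<\Phi_m(T)-T\le s(m)+1,\qquad s(m)<\rho(m)\le s(m)+1.\tag{3.4}$$

**Lemma 3.1.**

1. *Outside a set of Hausdorff dimension zero, $\rho$ is rational and locally constant.*
2. *For each integer $K\ge10$, we have $\rho=K$ on $[m_K^-,m_K^+]$, where $m_K^-=(K^2+K+2)/4$ and $m_K^+=(K^2+3K-4)/4$.*
3. *For such $K$ and $0<\varepsilon\le1$, we have $\rho(m_K^++\varepsilon)\ge K+1/(2+\log(2/\varepsilon))$.*

*Proof.* Put $\chi_n(m)=\Phi_m^n(0)$. Suppose that $m\le m'$, that $T\le T'$, and that $\Phi_m(T)$ and $\Phi_{m'}(T')$ lie in the same interval $(k,k+1)$ with $k\in\mathbb Z$. Then (3.3) gives

$$\Phi_{m'}(T')-\Phi_m(T)\ge\tfrac12(m'-m)+\tfrac{11}4(T'-T).$$

Within a compact interval of slopes, let $Z_n$ be the set on which none of $\chi_1,\dots,\chi_n$ is an integer. Partition $Z_n$ according to the integer parts of these $n$ numbers. Each $\chi_i$ is monotone and of size $O(i)$, so there are $O(n^2)$ classes. By the displayed inequality, each class has diameter at most $2(4/11)^{n-1}$. Thus $\bigcap_nZ_n$ has dimension zero. Every other slope lies in one of the countably many closed intervals $\{\chi_n=k\}$, on which $\rho=k/n$. Discarding their endpoints proves part 1.

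The interval in part 2 is given by $Q(K-1)\le2(m-1)$ and $Q(K)\ge2(m+1)$. These inequalities imply $\Phi_m(0)=K$.

For $m=m_K^++\varepsilon$ and $0\le T\le1$, formula (3.1) gives $\Phi_m(T)\ge K+[\varepsilon/2+11T/4]$. Hence

$$\chi_n(m)-nK\ge\min\{1,\tfrac\varepsilon2(11/4)^{n-1}\}.$$

The right side equals 1 for $n=1+\lceil\log(2/\varepsilon)\rceil$. For this $n$ we obtain $\rho(m)\ge K+1/n$, which proves part 3. ∎

### 3.2. Before the edge closes

**Lemma 3.2.** *Under Assumption 2.1, each of (A1)–(A4) satisfies $k_0\tau=t_0+O(\sqrt h)$. For $k\le k_0$, the nodes outside the valley are at rest. In the valley, both $u_j^k-f_j$ and $y_j^k-f_j$ equal $b(k\tau)/\ell+O(\sqrt h)$.*

*For (A1), moreover, $q_j^{k_0}=1-|j|/N$ for $-N<j<0$. The difference $Y_j^{k_0}-U_j^{k_0}$ is the same at all valley nodes and tends to $V$.*

*Proof.* Consider the linear recursion on the valley obtained from (2.4) by setting $p_{-N}=0$, $p_0=1$, and $p_j=q_j$ in between. Then $F^k=F^0-\mathcal LY^k$, where $\mathcal L$ is $\nu^2$ times the graph Laplacian of a path. The spectrum of $\mathcal L$ lies in $[0,1)$, and the mean of $F^k$ is $1/N$.

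Fix an eigenvector with eigenvalue $\lambda>0$, and put $\Lambda=\mu+(1-\mu)\lambda\in(0,1)$. The corresponding component of $F^k$ is that of $F^0$ multiplied by $1-\theta+\theta\zeta^k$. Here $\theta=(1-\mu)\lambda/\Lambda\in(0,1]$, and

$$\xi^{k+1}=\gamma_{k+1}(\xi^k-\Lambda\zeta^k),\qquad \zeta^{k+1}=(1-\Lambda)\zeta^k+\xi^{k+1},\qquad(\xi^0,\zeta^0)=(0,1).$$

Let $G_k=(\xi^k-\Lambda\zeta^k)^2+\Lambda(1-\Lambda)(\zeta^k)^2$. Expanding the squares gives

$$G_{k+1}=(1-\Lambda)\big\{\gamma_{k+1}^2(\xi^k-\Lambda\zeta^k)^2+\Lambda(1-\Lambda)(\zeta^k)^2\big\}\le(1-\Lambda)G_k.$$

Since $G_0=\Lambda$, we get $|\zeta^k|\le1$. Therefore $\|F^k-1/N\|_2\le\|F^0-1/N\|_2$.

The entries of $F^0$ equal $\delta/(2\ell)$, except for the two end entries, which differ from this value by at most $\delta/(4\ell)$. Thus

$$\|F^k-1/N\|_2\le\frac{\delta}{2\sqrt2\,\ell}<\frac1N.$$

All $F_j^k$ are therefore positive, so $0<q_j^k<1$ on the interior links. Also, $|p_j^k-p_j^0|\le2/\sqrt N$ by the Cauchy–Schwarz inequality. Hence $y^k-f$ differs from its mean over the valley by $O(\sqrt h)$.

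Let $\beta^k$ be the mean of $u^k-f$ over the valley. Put $\omega_0=0$ and $\omega_k=a_ka_{k-1}^2$, so that $\gamma_k=\omega_{k-1}/\omega_k$. Averaging (2.4) and summing gives, for $k\ge1$,

$$\frac{\beta^{k+1}-\beta^k}\tau=\tau\sum_{i=1}^k\frac{\omega_i}{\omega_k}\Big\{\frac{2(1-\mu)}{N\delta}-\kappa\big(\beta^i+\gamma_i(\beta^i-\beta^{i-1})\big)\Big\}.$$

By (2.2), $\omega_i/\omega_k=(i/k)^3+O(k^{-1}\log(k+1))$. Comparison with (2.3) shows that, for $k\tau\le2t_0$, the error $e^k=\beta^k-b(k\tau)/\ell$ satisfies

$$|e^{k+1}-e^k|/\tau\le C\max_{i\le k}|e^i|+O(h\log(1/h)).$$

By Gronwall's inequality, both sides are $O(h\log(1/h))$. This gives the asserted approximation of $y^k$. That of $u^k$ follows from $u^{k+1}-y^k=O(h)$.

The linear recursion agrees with the algorithm as long as $q_{-N}\le0$ and $q_0\ge1$. In this recursion,

$$y_1^k-y_0^k=\frac{b(t_0)-b(k\tau)}\ell+O(\sqrt h),$$

while the left edge is higher by $1+o(1)$. Hence $q_0\ge1$ fails first, at time $t_0+O(\sqrt h)$.

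For (A1), we have $N=2\ell/h$ and $F^0\equiv1/N$, so the valley translates rigidly. Since $2\nu=1$, its common value of $Y^{k_0}-U^{k_0}$ is $\gamma_{k_0}(\beta^{k_0}-\beta^{k_0-1})/\tau$, which tends to $V$. ∎

Thus, for $t<t_0$, all four discretizations converge to $f+\ell^{-1}b(t)\mathbf 1_{[-2\ell,0]}$. This function solves (1.1), with the flux at a jump understood as the sign of the jump.

### 3.3. A speed limit

Let $0<\eta\le t_0/4$ satisfy $\kappa\eta\le1/(4t_0)$, and put $k_\eta=\lfloor(t_0+\eta)/\tau\rfloor$. For small $h$, we have $(k_\eta-k_0+2)\tau\le2\eta$. The next lemma removes the fidelity term from the equation for the velocity.

**Lemma 3.3.** *There are scalars $r_k$, with $r_{k_0}=1$, such that $w^k=Y^k-r_kU^k$ satisfies*

$$w^{k+1}=g_k(w^k+F^k),\qquad Y^{k+1}=\alpha_k(Y^k+F^k)+w^{k+1}\tag{3.5}$$

*for $k_0\le k\le k_\eta$, where*

$$\frac\tau{t_0}\le1-g_k\le\frac{4\tau}{t_0},\qquad 0\le1-\alpha_k\le2\kappa\eta\tau\le\frac\tau{2t_0}.\tag{3.6}$$

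*Proof.* Define

$$g_k=\frac{\gamma_{k+1}}{r_k},\qquad r_{k+1}=1+\gamma_{k+1}-\frac{g_k}{1-\mu},\qquad\alpha_k=(1-\mu)r_{k+1}.$$

Substitution in (2.4) gives (3.5). By (2.2), $2\tau/t_0\le1-\gamma_{k+1}\le4\tau/t_0$.

Suppose inductively that $0\le1-r_k\le\mu(k-k_0)$. The right side is at most $\tau/(2t_0)$, which gives the bounds on $g_k$. In particular, $g_k\le1-\mu$. Then

$$0\le1-r_{k+1}=\frac{g_k}{1-\mu}(1-r_k+\mu r_k)\le\mu(k+1-k_0).$$

This closes the induction and gives $0\le 1-\alpha_k\le\mu(k-k_0+2)$. ∎

**Lemma 3.4.** *For each of (A1)–(A4), if $j\ge1$ and $k_j\le k_\eta$, then*

$$Q(k_j-k_{j-1})>\frac{m_j-1}{2\nu^2}.$$

*Proof.* Node $j$ is at rest at step $k_{j-1}$, and $0\le F_j^k\le1$ for $k<k_j$. By (3.5), after $n\le k_j-k_{j-1}$ further steps we have $0\le w_j\le n$ and $0\le Y_j\le Q(n)$. At step $k_j$, node $j+1$ is still at rest. Thus $q_j<1$ requires $Y_j>(m_j-1)/(2\nu^2)$. ∎

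### 3.4. The front law for the Haar frame

In this subsection we consider (A1), so $\nu^2=1/4$ and $u^k-f=\tau U^k$. We omit the step index and denote the next step by a superscript $+$. Put

$$A_j=p_j+\tfrac12w_j,\qquad B_j=p_{j-1}-\tfrac12w_j,\qquad R_j=(1-g)+(1-\alpha)q_j^0,$$

where $q_j^0=(1+m_j)/2$.

**Lemma 3.5.** *For every link $j$,*

$$q_j^+\le\alpha(q_j-p_j)+\tfrac g2(A_{j+1}+B_j)+R_j.\tag{3.7}$$

*If $q_j^+\le0$, then*

$$A_j^+\le gA_j,\qquad B_{j+1}^+\le gB_{j+1}.\tag{3.8}$$

*If $q_j^+>0$ and $q_j\le1$, then*

$$A_j^+\le\tfrac g2(A_j+A_{j+1})+R_j,\qquad B_{j+1}^+\le\tfrac g2(B_j+B_{j+1})+R_j.\tag{3.9}$$

*These statements remain true if $w_j^k$ is replaced by $w_j^k-v^k$, where $v^{k+1}=g_kv^k$.*

*Proof.* We have $w_j^+=g(A_j-B_j)$ and $A_j+B_j=p_j+p_{j-1}\ge0$. Put

$$\bar p_j=\tfrac14(p_{j-1}+2p_j+p_{j+1})=\tfrac14(A_j+B_j+A_{j+1}+B_{j+1})\in[0,1].$$

By (3.5),

$$q_j^+=\alpha(q_j-p_j)+\alpha\bar p_j+(1-\alpha)q_j^0+\tfrac14(w_{j+1}^+-w_j^+).$$

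Moreover,

$$g\bar p_j+\tfrac14(w_{j+1}^+-w_j^+)=\tfrac g2(A_{j+1}+B_j).$$

Since $(\alpha-g)\bar p_j\le1-g$, this proves (3.7). Next,

$$A_j^+=p_j^++\tfrac g2(A_j-B_j),\qquad B_{j+1}^+=p_j^++\tfrac g2(B_{j+1}-A_{j+1}).$$

If $p_j^+=0$, then (3.8) follows from $A+B\ge0$. In the case of (3.9), use $p_j^+\le q_j^+$, (3.7), and $q_j-p_j\le0$. Subtracting $v^k$ preserves all of these identities. ∎

**Proposition 3.6.** *Under Assumption 2.1, there are $\eta,C>0$, independent of $h$ and $\varphi$, with the following property. Let $k_0<k\le k_\eta$, and define $J\ge0$ by $k_J<k\le k_{J+1}$. Then $k-k_J\le S+3.1$, and for $1\le j\le J$,*

$$\Phi_{m_j+\tau/(2t_0)}(T_{j-1})\le T_j\le\Phi_{m_j+C\tau}(T_{j-1}),\tag{3.10}$$

$$u_j^k-f_j\ge(k-k_j-2)\tau.\tag{3.11}$$

*Furthermore, $u_{J+1}^k\ge f_{J+1}$, and $u_j^k=f_j$ for $j>J+1$.*

*Proof.* The constants $C$ below depend only on $S$ and $t_0$. Note that $R_j\le C\tau$ for $j\ge1$.

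Let $v^{k_0}$ be the common value of $w_j^{k_0}$ in the valley, and let $v^{k+1}=g_kv^k$. Put $\widetilde A_j=A_j-v/2$ and $\widetilde B_j=B_j+v/2$. Set $E_k=C_0\tau(k-k_0)$, where $C_0$ is sufficiently large in terms of $S$ and $t_0$. We then choose $\eta$ so small that, for small $h$ and $k_0\le k\le k_\eta$,

$$E_k\le\tfrac18,\qquad|v^k-V|\le1,\qquad R_0\le1,\qquad2\eta(V+7)\le\tfrac12.$$

This is possible by (3.6) and Lemma 3.2, since $\tau q_0^0$ is bounded.

We prove the following statements by induction on $k>k_0$.

- **(a)** The nodes $j\le-N$ are at rest, $q_{-N}\le0$, and $q_j\le1$ for $-N<j<0$. At the valley nodes, $\widetilde A_j\le1+|j|/N$ and $\widetilde B_j\le1-|j|/N$.
- **(b)** We have $q_0\le0$, $q_J\le0$, and $q_j\le1$ for $0<j<J$.
- **(c)** For $1\le j\le J$, we have $A_j\le S/2+1+E_k$ and $B_j\le-S/2+E_k$.

At step $k_0$, statement (a) holds by Lemma 3.2, and we have $q_0<1$ and $A_1=1$. These facts suffice for Step 2 below, which yields (a)–(c) at step $k_0+1$, where $J=0$. Now assume (a)–(c) up to step $k$.

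*Step 1: the leading node.* By (b), $p_J^i=0$ for $k_J<i\le k$. Hence $F_{J+1}^i=[i+1-T_J]$ for $i<k$. If $g$ and $\alpha$ were equal to 1, then (3.5) would give $w_{J+1}^i=(i-T_J)_+$ and $Y_{J+1}^i=Q(i-T_J)$. By (3.6), for $i\le\min\{k,k_J+S+4\}$ we therefore have

$$0\le(i-T_J)_+-w_{J+1}^i\le C\tau,\qquad0\le Q(i-T_J)-Y_{J+1}^i\le C\tau.\tag{3.12}$$

If also $i-T_J\ge1$, then $w_{J+1}^i\le g_{i-1}(i-T_J)\le i-T_J-\tau/t_0$, and so

$$Q(i-T_J)-Y_{J+1}^i\ge\tau/t_0.\tag{3.13}$$

Node $J+2$ is at rest, so

$$q_{J+1}^i=\tfrac12(m_{J+1}+1)-\tfrac14Y_{J+1}^i\qquad(i\le k).\tag{3.14}$$

For $i<k$ this is at least 1, whence $Y_{J+1}^i\le Q(S+1)$. Suppose $k-k_J>S+3.1$. The least integer $i>k_J+S+2.1$ then satisfies $i<k$ and $i-T_J>S+1.1$. For small $h$ this contradicts (3.12). Thus $k-k_J\le S+3.1$.

*Step 2: the valley and its edges.* Step 1, or (c) when $J\ge1$, gives $A_1\le S/2+3$. By (a), $B_0\le1-(V-1)/2$. Hence $A_1+B_0\le-3$, and (3.7) gives $q_0^+\le-3g/2+1<0$.

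By (a), $w_j\le v+4$ in the valley. Thus (3.5) gives

$$Y_j^{k+1}\le Y_j^{k_0}+(k+1-k_0)(V+7).$$

The value $y_{-N+1}$ has therefore risen by at most $1/2$ since step $k_0$, when the left edge had height $1+o(1)$. The nodes $j\le-N$ remain at rest, and $q_{-N}^+\le0$.

On the interior links of the valley, $q_j^0\le1$. Since $1/N=\tau/\ell\ge12\tau/t_0$, we have

$$R_j\le(1-g)+(1-\alpha)\le\frac{5\tau}{t_0}\le\frac g{2N}.$$

Inequality (3.7) gives $q_j^+\le g(1-\frac1{2N})+R_j\le1$. The right sides of (3.9) are at most

$$g\Big(1+\frac{|j|}N-\frac1{2N}\Big)+R_j\quad\text{and}\quad g\Big(1-\frac{|j+1|}N-\frac1{2N}\Big)+R_j,$$

respectively. So (3.9) preserves the bounds in (a). These bounds are nonnegative, so (3.8) preserves them too. The two edge links fall under (3.8). This proves (a) at step $k+1$.

*Step 3: the link behind the leading node.* Let $J\ge1$. At step $k_J+n\le k$, with $n\ge1$, we have

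$$p_J=0,\qquad A_{J+1}\le1+n/2,\qquad B_J\le-S/2+1/8.$$

Therefore (3.7) gives $q_J^+\le\alpha q_J+\frac g4(n+\frac94-S)+C\tau$. We start from $q_J^{k_J+1}\le0$ and apply this a bounded number of times. With $n=k-k_J$, we obtain

$$q_J^{k+1}\le\frac n4\Big(\frac{n+1}2+\frac94-S\Big)+C\tau\le-\frac1{20}+C\tau<0.$$

Here we used $1\le n\le S+3.1$ and $S\ge9$.

*Step 4: the coasting nodes.* For $0<j<J$, statement (c) and (3.7) give $q_j^+\le\frac12+E_k+C\tau<1$. Links $0$ and $J$ fall under (3.8), and the links between them under (3.8) or (3.9). The bounds in (c) for $1\le j\le J$ thus increase by at most $C\tau\le C_0\tau$. If $k<k_{J+1}$, the induction step is complete.

*Step 5: the front advances.* Suppose $k=k_{J+1}$, and write $j=J+1$. By (3.12) and (3.14), $k-T_J>S$ and $w_j^k\ge S-C\tau$. Since $A_{j+1}=1$ and $B_j=-w_j^k/2$, inequality (3.7) gives $q_j^{k+1}<0$.

By (3.12)–(3.14), for all $i\le k$,

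$$\Big[\frac{m_j+\tau/(2t_0)+1}2-\frac{Q(i-T_J)}4\Big]\le p_j^i\le\Big[\frac{m_j+C\tau+1}2-\frac{Q(i-T_J)}4\Big].$$

(When $i-T_J<1$, all three quantities equal 1.) For a sequence in $[0,1]$, consider the first index at which it is less than 1, plus its value there. This number is a nondecreasing function of the sequence. It equals $T_j$ for the middle sequence and is given by (3.3) for the outer ones. This proves (3.10).

By (3.4), it follows that $S\le T_j-T_J\le S+2+C\tau$. Also,

$$w_j^{k+1}=g_k(w_j^k+p_j^k)=T_j-T_J+O(\tau).$$

Both links adjacent to node $j$ have $p=0$ at step $k+1$. Hence $A_j^{k+1}=-B_j^{k+1}=w_j^{k+1}/2$, which gives (c) for the new node. The induction is complete.

It remains to prove (3.11). Statement (c) gives $S-\frac14\le w_j^i\le S+3$ for $i>k_j$. Together with (3.5) and Step 1, this gives $|Y_j^i|\le C\eta/\tau$. After decreasing $\eta$, we have $(1-\alpha_i)|Y_j^i|\le1$. Thus $Y_j^{i+1}\ge Y_j^i+S-\frac94\ge Y_j^i+6$ for $i\ge k_j$. Since $Y_j^{k_j}\ge0$, (2.4) gives (3.11). The last assertions follow from Step 1 and section 2.3. ∎

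From now on, $\eta$ is the number given by Proposition 3.6.

**Theorem 3.7.** *Let Assumption 2.1 hold, and let $t_0<t\le t_0+\eta$. Put*

$$\Theta(x)=t_0+\frac12\int_0^x\rho(\varphi'(z))\,dz,\qquad X(t)=\Theta^{-1}(t).$$

*Then, as $h\to0$, the output of (A1) satisfies*

$$\sup\{x:u_h(x,t)\ne f_h(x)\}\to X(t),$$

*and, uniformly for $0<x<X(t)$,*

$$u_h(x,t)-f_h(x)\ge t-\Theta(x)-o(1).\tag{3.15}$$

*In particular, on a linear ramp of slope $m\ge28$ the front has limiting speed $2/\rho(m)$.*

*Proof.* Fix $n$. On a block of $n$ consecutive links starting at $j$, all slopes equal $\varphi'(jh)+o(1)$, uniformly for bounded $jh$. By (3.10), the monotonicity of $\Phi$, (3.2), and the continuity of $\rho$,

$$|T_{j+n}-T_j-n\rho(\varphi'(jh))|\le1+o(1).$$

Sum over blocks and multiply by $\tau=h/2$. Let $h\to0$ and then $n\to\infty$. This gives $\tau k_j=\Theta(jh)+o(1)$, uniformly for $j\le J$, where $J$ corresponds to $k=\lfloor t/\tau\rfloor$. Since $k-k_J$ is bounded, $Jh\to X(t)$. Both conclusions now follow from Proposition 3.6. ∎

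## 4. Convergence analysis

Write $\|\cdot\|$ for the norm of $L_2(0,\eta)$. Since $\rho>9$, we have $t-\Theta(x)\ge4(X(t)-x)$ for $0<x<X(t)$. Hence (3.15) implies

$$\liminf_{h\to0}\|u_h(\cdot,t)-f_h\|_{L_2(\widetilde X,X(t))}\ge2(X(t)-\widetilde X)^{3/2}\qquad(0\le\widetilde X<X(t)).\tag{4.1}$$

This separates the output of (A1) from any output whose front has not passed $\widetilde X$.

### 4.1. Stability

A scheme is stable in the sense of [10, Definition 4.7] if the maps from the image to the output at time $t$ are equicontinuous in $L_2$, uniformly in the mesh. Without momentum, (2.1) has this property with Lipschitz constant 1 in the sampled image, because $\mathcal S$ is nonexpansive and $W^\top W=I$.

**Theorem 4.1.** *Let $m>28$, and choose $S\ge9$ such that $m$ is interior to $I_S$. Let $f$ be as in Assumption 2.1, with $\varphi(x)=mx$. There are $c>0$ and a smooth periodic function $\psi$, with $\psi(0)=0$, such that the following holds. Put*

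$$f^\varepsilon(x)=f(x)+\varepsilon\psi(x/\varepsilon)\mathbf 1_{x>0}.$$

*Then the outputs $u_h$ and $u_h^\varepsilon$ of (A1) for $f$ and $f^\varepsilon$ satisfy*

$$\liminf_{\varepsilon\to0}\ \liminf_{h\to0}\ \|u_h^\varepsilon(\cdot,t)-u_h(\cdot,t)\|\ge c\,(t-t_0)^{3/2}\qquad(t_0<t\le t_0+\eta).$$

*Proof.* By (3.4), $\rho\le S+1$ at the left endpoint of $I_S$, and $\rho>S+1$ at the right endpoint. By Lemma 3.1, $\rho$ is constant on some subinterval. Hence it is not affine on $I_S$. There are therefore $m'<m<m''$ in $I_S$ for which the three points of the graph of $\rho$ are not collinear.

Take a 1-periodic step function with values $m',m''$ and mean $m$, and mollify it slightly. By the continuity of $\rho$, this produces a smooth 1-periodic $\psi$ with $\psi(0)=0$, $m+\psi'\in I_S$, and

$$\bar\rho:=\int_0^1\rho(m+\psi'(z))\,dz\ne\rho(m).$$

Theorem 3.7 applies to every $f^\varepsilon$, with the same $\eta$. As $\varepsilon\to0$, the limiting front position for $f^\varepsilon$ tends to $2(t-t_0)/\bar\rho$. The front position for $f$ is $2(t-t_0)/\rho(m)$. Apply (4.1) to the faster front, and use $\|f_h^\varepsilon-f_h\|=O(\varepsilon)$. ∎

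**Remark 4.2.**

1. Suppose that (A1) converged at time $t$ to $M(f)$ and $M(f^\varepsilon)$ for these images, even along one common subsequence of meshes. Then $f^\varepsilon\to f$ uniformly, but $M(f^\varepsilon)\not\to M(f)$ in $L_2$. So $M$ cannot be the solution operator of a well-posed problem.

2. The example fits the setting of [10, section 4], which uses the unit square and, for the Haar frame, pixel averages. Averaging adds a constant of size $O(h^2)$ to the valley and leaves each $m_j$, $j\ge1$, a local average of $\varphi'$. The proofs for (A1) are unchanged. Take $t_0\le1/10$ and translate the closing edge to $x_1=1/2$. One iteration moves information by at most one pixel in each coordinate. Hence a boundary condition affects only points within $1/4+O(h)$ of the boundary up to time $t_0+\eta$. The lower bound persists in the central part of the square, with a smaller constant.

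### 4.2. Rate of convergence

The damping acts on the front like an increase of order $h$ in the slope. At the right end of a step of the staircase, this has a much larger effect on the speed.

**Theorem 4.3.** *Let $K\ge10$ be an integer. Let Assumption 2.1 hold with $S=K-1$ and $\varphi(x)=m_K^+x$, and let $t_0<t\le t_0+\eta$. There is $c>0$ such that, for all small $h$, the outputs of (A1) satisfy*

$$\liminf_{h'\to0}\|u_h(\cdot,t)-u_{h'}(\cdot,t)\|\ge c\,(\log(1/h))^{-3/2}.$$

*In particular, the distance from $u_h(\cdot,t)$ to every subsequential $L_2$ limit obeys this lower bound.*

*Proof.* By (3.10), (3.2), and part 3 of Lemma 3.1,

$$T_J\ge T_0+J\Big(K+\frac1{2+\log(4t_0/\tau)}\Big)-1.$$

Take $k=\lfloor t/\tau\rfloor$. Then $\tau T_J\le t$, while $\tau T_0=t_0+O(\sqrt h)$. Since $X(t)=2(t-t_0)/K$, there is $c'>0$ such that

$$(J+1)h\le\widetilde X:=X(t)-\frac{c'}{\log(1/h)}.$$

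Hence $u_h=f_h$ for $x>\widetilde X$. Apply (4.1) to $u_{h'}$ with this $\widetilde X$. The sampling difference $\|f_h-f_{h'}\|=O(h)$ is negligible. ∎

## 5. Comparisons of discretizations

The four schemes of section 2.1 are all associated with the rotation-invariant equation (1.1). By Lemma 3.2, they have the same limit before $t_0$. We now show that they separate immediately afterwards.

**Theorem 5.1.** *Let Assumption 2.1 hold with $\varphi(x)=mx$, where $m\ge28$. Let $u_h$ be the output of (A1), and let $\widetilde u_h$ be the output of one of the following:*

1. *(A2) or (A3), where $1+\frac14\big(K^2+\frac3{\sqrt2}K\big)\le m\le m_K^+$ for some integer $K\ge10$;*
2. *(A4), with no further restriction on $m$.*

*Then there is $c>0$ such that*

$$\liminf_{h\to0}\|u_h(\cdot,t)-\widetilde u_h(\cdot,t)\|\ge c\,(t-t_0)^{3/2}\qquad(t_0<t\le t_0+\eta).$$

The intervals in part 1 are nonempty for every $K\ge10$. Their union has asymptotic density $\frac32(1-1/\sqrt2)\approx0.44$.

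*Proof.* Let $\nu$ be the parameter of the second scheme. Let $n_*$ be the least positive integer with $Q(n_*)>(m-1)/(2\nu^2)$. By Lemmas 3.2 and 3.4, the second scheme leaves its input unchanged for

$$x>\frac{t-t_0}{\nu n_*}+o(1).$$

By (4.1), it suffices to prove that $\nu n_*>\rho(m)/2$.

In part 1, we have $\nu^2=1/8$ and $m\in[m_K^-,m_K^+]$, so $\rho(m)=K$. Every integer $n\le\sqrt2K$ satisfies

$$Q(n)\le K^2+\tfrac3{\sqrt2}K\le4(m-1).$$

Hence $n_*>\sqrt2K$, that is, $\nu n_*>K/2$.

In part 2, the bound $Q(n_*)\le\frac12(n_*+\frac32)^2$ gives

$$\nu n_*>\sqrt{m-1}-\tfrac32\nu\ge\sqrt{m-1}-\tfrac3{16}.$$

On the other hand, $Q(s)\ge s(s+3)/2$ for $s\ge0$, by convexity. By (3.4),

$$\frac{\rho(m)}2\le\sqrt{m-1+\frac9{16}}-\frac14\le\sqrt{m-1}+\frac9{32\sqrt{27}}-\frac14<\sqrt{m-1}-\frac3{16}.$$

This proves part 2. ∎

Table 1 evaluates these formulas at three slopes.

**Table 1.** *Limiting front speeds: exact values for (A1) and upper bounds for (A2)–(A4).*

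| $m$ | (A1) | (A2), (A3) | (A4), $\nu=1/8$ |
|---|---|---|---|
| 31.5 | $1/5=0.200$ | $\le\sqrt8/15\approx0.189$ | $\le8/43\approx0.186$ |
| 37.5 | $2/11\approx0.182$ | $\le\sqrt8/16\approx0.177$ | $\le8/47\approx0.170$ |
| 44 | $1/6\approx0.167$ | $\le\sqrt8/18\approx0.157$ | $\le8/51\approx0.157$ |

**Remark 5.2.** The following interpretation is not used in the proofs. For (1.1), the Rankine–Hugoniot relation allows a front from slope $m$ to any slope $m_-\le-1$, with speed $\sqrt{2/(m-m_-)}$. The equation alone therefore does not select a speed. The classical shock has $m_-=-1$. By (3.4), the speed $2/\rho(m)$ is asymptotic to $m^{-1/2}$, which is smaller than the classical speed by a factor tending to $\sqrt2$. The algorithm makes its own selection at the scale of single pixels, and the formal passage to (1.1) discards that information.

## References

[1] A. Attia and T. Koren, *Algorithmic instabilities of accelerated gradient descent*, in Advances in Neural Information Processing Systems 34, 2021; arXiv:2102.02167.

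[2] P. Baiti, A. Bressan, and H. K. Jenssen, *BV instability for the Lax–Friedrichs scheme*, arXiv:math/0502043, 2005.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[4] M. Benyamin, J. Calder, G. Sundaramoorthi, and A. Yezzi, *Accelerated PDE's for efficient solution of regularized inversion problems*, arXiv:1810.00410, 2018.

[5] X. Blanc and M. Josien, *From the Newton equation to the wave equation: The case of shock waves*, arXiv:1605.00974, 2016.

[6] C. Boyd, *On the structure of the family of Cherry fields on the torus*, Ergodic Theory Dynam. Systems, 5 (1985), pp. 27–46.

[7] J. Calder and A. Yezzi, *PDE acceleration: A convergence rate analysis and applications to obstacle problems*, arXiv:1810.01066, 2018.

[8] R. Carretero-González, D. K. Arrowsmith, and F. Vivaldi, *Mode-locking in coupled map lattices*, Phys. D, 103 (1997), pp. 381–403.

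[9] K. N. Chueh, C. C. Conley, and J. A. Smoller, *Positively invariant regions for systems of nonlinear diffusion equations*, Indiana Univ. Math. J., 26 (1977), pp. 373–392.

[10] B. Dong, Q. Jiang, and Z. Shen, *Image restoration: Wavelet frame shrinkage, nonlinear evolution PDEs, and beyond*, Multiscale Model. Simul., 15 (2017), pp. 606–660.

[11] G. Dong, M. Hintermüller, and Y. Zhang, *A class of second-order geometric quasilinear hyperbolic PDEs and their application in imaging science*, arXiv:1905.01457, 2019.

[12] B. T. Hayes and P. G. LeFloch, *Nonclassical shocks and kinetic relations: Finite difference schemes*, SIAM J. Numer. Anal., 35 (1998), pp. 2169–2194.

[13] Q. Jiang, *Correspondence between frame shrinkage and high-order nonlinear diffusion*, Appl. Numer. Math., 62 (2012), pp. 51–66.

[14] G. Steidl, J. Weickert, T. Brox, P. Mrázek, and M. Welk, *On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs*, SIAM J. Numer. Anal., 42 (2004), pp. 686–713.

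[15] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights*, J. Mach. Learn. Res., 17 (2016), paper 153.

[16] J. J. P. Veerman, *Irrational rotation numbers*, Nonlinearity, 2 (1989), pp. 419–428.
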